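# Almost Linear Menger Bounds for the k Hop-Constrained Paths Problem with a Fixed Hop Limit

Claude

*Autonomous unpublished manuscript*

In this article, we study graphs in which two nonadjacent nodes $s$ and $t$ remain joined by a path of length at most $L$ after the failure of any $k-1$ other nodes. These graphs are the integer solutions of the cut and $L$-path-cut inequalities of hop-constrained network design. Pyber and Tuza proved that, for fixed $L$, they contain $k$ node-disjoint $st$-paths of length $O(k^{L-2})$. We show that the best possible bound is $k^{1+o(1)}$ for every fixed $L\ge5$, in both the node and the edge version. In the node version, we also find the second-order term for every fixed $L\ge7$. For example, the bound for $L=7$ is $k\exp\big((1+o(1))\sqrt{\ln k\,\ln\ln k}\big)$. When $L$ grows with $k$, the node bound is polynomial in $k$ if and only if $L=O(\ln\ln k)$.

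**Keywords:** survivable network; disjoint paths; hop-constraint; path-cut inequality; Menger's theorem

## 1. INTRODUCTION

A network that must survive $k-1$ failures while keeping its routes short can be specified in two ways. One may ask for $k$ disjoint short paths between the terminals, or one may ask that some short path remain after any $k-1$ failures. Without a length bound, the two requirements coincide by Menger's theorem. With a length bound, the second is weaker, and it is the one that the usual inequalities in the design variables express. This article measures how much weaker it is.

Let $G=(N,E)$ be a graph with nonadjacent nodes $s,t$. An *$L$-$st$-path* is an $st$-path with at most $L$ edges. Call $G$ *$(k,L)$-robust* if $G-Z$ contains an $L$-$st$-path for every $Z\subseteq N\setminus\{s,t\}$ with $|Z|\le k-1$. Let $f(k,L)$ be the least integer such that every $(k,L)$-robust graph contains $k$ node-disjoint $st$-paths, each of length at most $f(k,L)$. Define $g(k,L)$ in the same way for edge failures and edge-disjoint paths, where $s$ and $t$ may now be adjacent. Both functions are nondecreasing in $L$.

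The connection with integer programming is as follows. Given a partition $V_0,\dots,V_{L+1}$ of the nodes into nonempty sets with $s\in V_0$ and $t\in V_{L+1}$, the edges joining nonconsecutive sets form an *$L$-path-cut* [5]. Consider the inequalities

$$x(T)\ge k-|Z|,\tag{1}$$

where $Z$ is as above and $T$ is an $st$-cut or an $L$-path-cut of $G-Z$. Their 0–1 solutions are exactly the robust subgraphs. Indeed, each such $T$ meets every $L$-$st$-path of $G-Z$, and each edge of $T$ can be destroyed by deleting an endnode other than $s,t$. Conversely, if a subgraph of $G-Z$ has no $L$-$st$-path, a breadth first search gives a set $T$ disjoint from it. So $f(k,L)$ is the hop limit that system (1) really guarantees.

Huygens and Mahjoub [9] prove that this system formulates the problem of two node-disjoint 4-$st$-paths, that is, $f(2,4)=4$. Their examples show that $f(2,5)>5$ and $g(2,4)>4$, and they raise the question of larger $L$. The cases $L=2,3$ are treated in [6, 10], and formulations with additional variables are studied in [3]. Gouveia and Leitner [8] take robustness itself as the design requirement.

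In graph theory, the subject goes back to Lovász, Neumann-Lara, and Plummer [11]. Their results give $f(k,L)=L$ for $2\le L\le4$. For larger $L$, they keep the length bound and lose a factor $\lfloor L/2\rfloor$ in the number of paths. Pyber and Tuza [12] keep all $k$ paths and prove that

$$f(k,L)\le\binom{k+L-2}{L-2}+\binom{k+L-3}{L-2}.$$

For fixed $L$ this is of order $k^{L-2}$, and to our knowledge it has not been improved. Bounds that depend on the number of nodes are given by Galil and Yu [7]. See Baier et al. [2] for further results on length-bounded cuts and flows.

We prove that the true exponent does not depend on $L$. For every fixed $L\ge5$, as $k\to\infty$,

$$f(k,L)=k^{1+o(1)}\qquad\text{and}\qquad g(k,L)=k^{1+o(1)}.$$

In the node case we obtain more. For $L\ge6$, put $r=\lfloor L/2\rfloor-1$ and

$$\varphi_L(x)=\Big(\frac{rx}{r-1}\Big)^{1-1/r}\cdot\begin{cases}(\ln2)^{1/r}&\text{if $L$ is even},\\[2pt] \big(\tfrac1r\ln x\big)^{1/r}&\text{if $L$ is odd}.\end{cases}$$

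We show that $f(k,5)=\Theta(k)$ and that, for every fixed $L\ge7$,

$$f(k,L)=k\,\exp\big((1+o(1))\,\varphi_L(\ln k)\big).\tag{2}$$

For $L=6$ we prove only the upper bound in (2) and a linear lower bound. Finally, for large $k$ and $5\le L\le k^{1/3}$, we show that $f(k,L)=k^{\Theta(1+L/\ln\ln k)}$.

Our upper bounds start from a standard device: a dual solution assigns an interval to each node, and one averages over the position of a cut. This device is used in [2, 4] to round length-bounded cuts. Here we use it to derive a functional inequality for the distribution of the interval lengths. The lower bounds come from interval graphs for which that inequality is nearly tight.

Graphs are finite and undirected, and parallel edges are allowed. Node-disjoint $st$-paths share only $s$ and $t$. A *division* of a closed real interval is the family of closed subintervals obtained by cutting it at finitely many interior points, called its *division points*. We will compare fixed divisions with a variable division into $L-1$ parts, and call the parts of the latter *blocks*.

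Section 2 gives the upper bounds for fixed $L$, and Section 3 the lower bounds. Section 4 deals with growing $L$ and with the edge case. Section 5 lists consequences and open questions.

## 2. UPPER BOUNDS FOR THE NODE CASE WHEN $L$ IS FIXED

Let $G$ be $(k,L)$-robust, with $L\ge5$. We may assume that every node lies on an $st$-path. By Menger's theorem, $G$ contains $k$ node-disjoint $st$-paths. Choose such paths $P_1,\dots,P_k$ so that their total number $\Lambda$ of internal nodes is minimum. Each of them has length at most $\Lambda+1$.

**Lemma 1.** *There are a number $D$ with $1\le D\le\Lambda$ and, for each $i$, a division of $[0,D]$ into intervals of length at least 1, one for each internal node of $P_i$, with the following property. Whenever $[0,D]$ is divided into $L-1$ blocks of length greater than 1, at least $k$ of these $\Lambda$ intervals contain a block.*

**Proof.** Give each node other than $s,t$ capacity 1 and cost 1. For $0\le\lambda\le k$, let $\Lambda(\lambda)$ be the minimum cost of an $st$-flow of value $\lambda$. By the theory of minimum cost flows [1], this function is linear between consecutive integers, and $\Lambda(k)=\Lambda$. The dual of the path formulation is to maximize $\lambda D-\sum_vy_v$ subject to $y\ge0$ and

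$$\sum_{v\text{ internal to }P}(1+y_v)\ge D\qquad\text{for all $st$-paths }P.$$

Take an optimal solution $(D,y)$ for $\lambda=k-\frac12$. On $[k-1,k]$, its value is a linear lower bound on $\Lambda(\lambda)$ that is tight at the midpoint, and hence everywhere. Thus $(D,y)$ is optimal for $\lambda=k$, and $D=\Lambda(k)-\Lambda(k-1)\le\Lambda$.

Give $v$ the weight $w_v=1+y_v$, and let the weight of a path be that of its internal nodes. By complementary slackness, each $P_i$ has weight $D$, and $w_v=1$ for nodes outside the $P_i$. In particular, $D\ge1$. Let $\pi(v)$ be the least weight of an $sv$-path avoiding $t$, and put $J_v=[\pi(v),\pi(v)+w_v]$. As $P_i$ is an $st$-path of minimum weight, the intervals of its internal nodes form a division of $[0,D]$.

Let $(s,v_1,\dots,v_p,t)$ be any $L$-$st$-path. We have

$$\pi(v_1)=0,\qquad \pi(v_{j+1})\le\pi(v_j)+w_{v_j},\qquad \pi(v_p)+w_{v_p}\ge D.$$

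So $J_{v_1},\dots,J_{v_p}$ cover $[0,D]$. The blocks have $L$ endpoints and $p\le L-1$. Hence some $J_{v_j}$ contains two endpoints, and therefore a block. Its length exceeds 1, so $v_j$ lies on some $P_i$. Thus the nodes of the $P_i$ whose intervals contain a block meet every $L$-$st$-path. By robustness, there are at least $k$ of them. ∎

Define

$$\Phi(a)=\sum_J\min\{|J|,a\},\qquad V(a)=\frac{\Phi(a)}{ka},$$

where $J$ ranges over the $\Lambda$ intervals of Lemma 1. The function $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$, $\Phi(1)=\Lambda$, and $\Phi(a)=kD$ for $a\ge D$.

**Lemma 2.** *Let $q=L-3$. For all real $b_1,\dots,b_q\ge1$,*

$$\sum_{j=1}^q\Phi(b_j)-\sum_{j=1}^{q-1}\Phi(b_j+b_{j+1})\le3k\sum_{j=1}^qb_j.\tag{3}$$

**Proof.** By continuity, assume that all $b_j>1$, and let $B=\sum_jb_j$. For $1<\xi<D-B-1$, divide $[0,D]$ into the block $[0,\xi]$, then $q$ *middle* blocks of lengths $b_1,\dots,b_q$, and finally $[\xi+B,D]$. We integrate over $\xi$ the number of intervals that contain a block. By Lemma 1, the integral is at least $k(D-B-2)$. This also holds when the range of $\xi$ is empty.

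The middle blocks contained in an interval $J$ are consecutive. So the indicator that $J$ contains a middle block equals the number of middle blocks in $J$ minus the number of adjacent pairs of them in $J$. A translated segment of length $b$ lies in $J$ for a set of translations of measure $|J|-\min\{|J|,b\}$. Integrating the indicator over all real $\xi$ and summing over $J$, we obtain

$$kD-\sum_{j=1}^q\Phi(b_j)+\sum_{j=1}^{q-1}\Phi(b_j+b_{j+1}).$$

An interval that contains $[0,\xi]$ but no middle block starts at 0 and ends in $[\xi,\xi+b_1)$. Only $k$ intervals start at 0, so such intervals contribute at most $kb_1$ to the integral. The last block similarly contributes at most $kb_q$. Hence the left side of (3) is at most $k(B+2+b_1+b_q)$, which is at most $3kB$ because $q\ge2$. ∎

Now let $L\ge6$, $r=\lfloor L/2\rfloor-1$, and $1\le a_0\le\dots\le a_{r-1}$. Apply (3) to the sequence $a_{r-1},\dots,a_1,a_0,a_1,\dots,a_{r-1}$, with $a_0$ written twice if $L$ is odd. This gives

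$$\Delta\le2\sum_{j=1}^{r-1}\big(\Phi(a_{j-1}+a_j)-\Phi(a_j)\big)+6kr\,a_{r-1},\tag{4}$$

where $\Delta=\Phi(a_0)$ for even $L$, and $\Delta=2\Phi(a_0)-\Phi(2a_0)$ for odd $L$.

The next lemma shows that $V$ cannot be large at a point from which it decays like a power. Put $\kappa(\alpha)=\ln2$ for even $L$, and $\kappa(\alpha)=\ln(1/\alpha)$ for odd $L$.

**Lemma 3.** *For each $L\ge6$ there is a function $h$ on $(0,1)$, depending only on $L$, such that $h(\alpha)\sim\kappa(\alpha)\alpha^{1-r}$ as $\alpha\to0$ and the following holds. If $a\ge1$ and $V(Ra)\le R^{-\alpha}V(a)$ for all $R\ge1$, then $\ln V(a)\le h(\alpha)$.*

**Proof.** We use (4) with $a_j=ae^{z_j}$, where $z_0=0$. By concavity,

$$\Phi(a_{j-1}+a_j)-\Phi(a_j)\le ka_{j-1}V(a_j).$$

Dividing (4) by $kaV(a)$, we obtain

$$\delta\le2\sum_{j=1}^{r-1}e^{z_{j-1}-\alpha z_j}+\frac{6re^{z_{r-1}}}{V(a)},$$

where $\delta=1$ for even $L$, and $\delta=2(1-2^{-\alpha})\ge\alpha$ for odd $L$.

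Define $z_1$ by $2e^{-\alpha z_1}=1-\alpha/2$ in the even case, and by $2e^{-\alpha z_1}=\alpha/2$ in the odd case. For $j\ge2$, let $\alpha z_j=z_{j-1}+\ln(8r/\alpha)$. The sequence $z_j$ is increasing. The term $j=1$ contributes at most $\delta-\alpha/2$, and the terms $j\ge2$ together contribute at most $\alpha/4$. Therefore

$$\ln V(a)\le z_{r-1}+\ln(24r/\alpha)=:h(\alpha).$$

As $\alpha\to0$, we have $z_1\sim\kappa(\alpha)/\alpha$, which dominates $\ln(1/\alpha)$. So $z_j\sim z_{j-1}/\alpha$ for $j\ge2$, and $h$ has the stated behavior. ∎

The function $\varphi_L$ is chosen to match Lemma 3. Let $c>0$ be a constant and $\psi=c\varphi_L$. For large $x$, the function $\psi$ is increasing and concave, and $\psi'(x)\sim(1-1/r)\psi(x)/x$. In particular, $\ln(1/\psi'(x))\sim\frac1r\ln x$. Substitution shows that, as $x\to\infty$,

$$\kappa(\alpha)\,\alpha^{1-r}\sim c^{-r}\psi(x)\qquad\text{whenever }\alpha\sim\psi'(x).\tag{5}$$

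**Theorem 1.** *We have $f(k,5)\le8k+5$. For fixed $L\ge6$ and $k\to\infty$, every $(k,L)$-robust graph contains $k$ node-disjoint $st$-paths of total length at most*

$$k\exp\big((1+o(1))\varphi_L(\ln k)\big).$$

*In particular, this is an upper bound on $f(k,L)$.*

**Proof.** Suppose first that $L=5$. Let $Y$ consist of $0$, $D$, and the first and last division points of each of the $k$ divisions. Then $[0,D]\setminus Y$ consists of at most $2k+1$ open gaps.

Suppose that the division of $P_i$ has four points $p_1<\dots<p_4$ in one gap. None of them is its first or last point, so $p_1\ge2$ and $p_4\le D-2$. Within the gap, choose $\rho_1$ just below $p_1$ and $\rho_3$ just above $p_4$. Choose $\rho_2\in(p_2,p_3)$ different from all division points. These three points define four blocks of length greater than 1.

An interval containing the first or last block has both ends in $Y$, and so contains the whole gap. Hence every interval containing a block contains $\rho_2$. There are only $k$ intervals containing $\rho_2$, and the one from $P_i$ lies in $[p_2,p_3]$ and contains no block. This contradicts Lemma 1. So each division has at most $3(2k+1)+2k$ points, and each $P_i$ has length at most $8k+5$.

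Now let $L\ge6$. Fix $c>1$ and let $\psi=c\varphi_L$. By (5), there is a constant $x_0$ such that, on $[x_0,\infty)$, the function $\psi$ is concave, $0<\psi'<1$, and $h(\psi'(x))\le\psi(x)$.

Choose $a\in[1,D]$ maximizing

$$\ln V(a)-\psi\big(x_0+\ln(D/a)\big).$$

Put $x=x_0+\ln(D/a)$ and $\alpha=\psi'(x)$. If $a\le Ra\le D$, then maximality and concavity give

$$\ln V(Ra)-\ln V(a)\le\psi(x-\ln R)-\psi(x)\le-\alpha\ln R.$$

The bound $V(Ra)\le R^{-\alpha}V(a)$ extends to $Ra>D$, because $V(u)=D/u$ for $u\ge D$ and $\alpha<1$. By Lemma 3, $\ln V(a)\le\psi(x)$. So the maximum above is at most zero, and evaluation at 1 gives

$$\ln(\Lambda/k)\le\psi(x_0+\ln D)\le\psi(x_0+\ln\Lambda).$$

Since $\Lambda\ge k$ and $\psi(x)=o(x)$, it follows that $\ln\Lambda\sim\ln k$. Thus $\ln(\Lambda/k)\le(c+o(1))\varphi_L(\ln k)$. The total length is $\Lambda+k$, and $c>1$ was arbitrary. ∎

## 3. LOWER BOUNDS FOR THE NODE CASE WHEN $L$ IS FIXED

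We now reverse Lemma 1 and build graphs from divisions. Let $B_1,\dots,B_k$ be pairwise disjoint finite subsets of $(0,1)$, possibly empty. Each $B_i$ defines a division of $[0,1]$. Form a graph $H$ with one node for each interval of each division, two nodes being adjacent when their intervals intersect. Add a node $s$ adjacent to the intervals containing 0, and a node $t$ adjacent to those containing 1.

**Lemma 4.** *(a) Among any $k$ node-disjoint $st$-paths of $H$, one has length at least $\max_i|B_i|+2$.*

*(b) If $H$ is not $(k,L)$-robust, then $[0,1]$ can be divided into $L-1$ blocks, at points outside $\bigcup_iB_i$, so that fewer than $k$ intervals contain a block.*

**Proof.** (a) The intervals of an $st$-path cover $[0,1]$. A point outside $\bigcup_iB_i$ lies in exactly $k$ intervals, so each of the $k$ paths uses exactly one of them. Let $p\in B_i$. The $k-1$ intervals with $p$ in their interior lie on $k-1$ different paths. Looking just to the left and right of $p$, we see that both intervals with endpoint $p$ lie on the remaining path. Hence all $|B_i|+1$ intervals defined by $B_i$ lie on one path.

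(b) Let $Z$ be a set of fewer than $k$ nodes meeting every $L$-$st$-path. Put $\rho_0=0$. Given $\rho_{j-1}$, let $I_j$ be an interval outside $Z$ that contains $\rho_{j-1}$ and whose right end $e_j$ is largest. It exists because $|Z|<k$. If $e_j<1$, choose $\rho_j$ strictly between $e_j$ and the next point of $\{1\}\cup\bigcup_iB_i$.

Every interval containing $\rho_j$ also contains $e_j$, so $I_{j+1}$ meets $I_j$. If $e_j=1$ for some $j\le L-1$, we obtain an $L$-$st$-path avoiding $Z$, which is impossible. So $e_1,\dots,e_{L-1}<1$. Reset $\rho_{L-1}=1$. By the choice of the $I_j$, no interval outside $Z$ contains a block $[\rho_{j-1},\rho_j]$. ∎

We will take the $B_i$ to be arithmetic progressions with many different periods. Given real numbers $0<S_0<S_1<\dots<S_M$, define for $0<a\le1$

$$i(a)=\min\{M,\lfloor\ln(1/a)\rfloor\},\qquad S(a)=S_{i(a)},\qquad\Psi(a)=\int_0^aS(u)\,du.$$

With $\nu_0=S_0$ and $\nu_i=S_i-S_{i-1}$, we have

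$$\Psi(a)=\sum_{i=0}^M\nu_i\min\{a,e^{-i}\}.$$

Put $\eta=4L(M+1)$.

**Lemma 5.** *Suppose that $\Psi(1)+M+1\le k$ and $f(k,L)<e^M$. Then there are positive numbers $a_1,\dots,a_{L-1}$ with sum 1 such that $a_j+a_{j+1}\ge e^{-M}$ for all $j$, and*

$$\sum_{j=1}^{L-2}\Psi(a_j+a_{j+1})-\sum_{j=1}^{L-1}\Psi(a_j)<\eta.\tag{6}$$

**Proof.** For $i=0,\dots,M$, let $n_i=\lceil\nu_ie^{-i}\rceil$. Take a grid on the real line with spacing $e^{-i}/n_i$, and split it into $n_i$ progressions with difference $e^{-i}$. Translate the $M+1$ grids so that they are disjoint and avoid 0 and 1. The intersections of the progressions with $(0,1)$ are our sets $B_l$. There are at most $k$ of them, and we add empty sets to obtain exactly $k$.

A set from the last grid has at least $e^M-1$ points. By Lemma 4(a) and $f(k,L)<e^M$, the graph $H$ is not $(k,L)$-robust. Let $X_1,\dots,X_{L-1}$ be the blocks given by Lemma 4(b), with lengths $a_1,\dots,a_{L-1}$.

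The number of intervals of $B_l$ that contain a block equals the number of blocks missed by $B_l$ minus the number of adjacent pairs of blocks missed by $B_l$. Let $n(X)$ be the number of sets $B_l$ that meet $X$. Summing over $l$, we get

$$k+\sum_{j=1}^{L-2}n(X_j\cup X_{j+1})-\sum_{j=1}^{L-1}n(X_j)<k.$$

If $X\subseteq[0,1]$ is an interval of length $a$, the number of progressions of grid $i$ that meet it is within 1 of $n_i\min\{1,ae^i\}$, and so within 2 of $\nu_i\min\{a,e^{-i}\}$. Hence $|n(X)-\Psi(a)|\le2(M+1)$, and (6) follows.

Finally, some $B_l$ has no interval containing a block, and so meets every block. Its points are at least $e^{-M}$ apart, which gives $a_j+a_{j+1}\ge e^{-M}$. ∎

We will read (6) outward from a shortest block. Let $b_0$ be the length of this block. On either side of it, write $b_1,b_2,\dots$ for the lengths of the successive blocks, and put

$$d_j=\Psi(b_{j-1}+b_j)-\Psi(b_j)\ \ge\ b_{j-1}\,S(b_{j-1}+b_j).\tag{7}$$

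Then (6) says that

$$\text{the sum of the $d_j$ over both sides is less than }\Psi(b_0)+\eta.\tag{8}$$

This forces the lengths $b_j$ to grow rapidly. We choose the $S_i$ so that there is no room for this growth.

**Theorem 2.** *We have $f(k,L)\ge k+2$ for all $L\ge5$. For fixed $L\ge7$ and $k\to\infty$,*

$$f(k,L)\ge k\exp\big((1-o(1))\varphi_L(\ln k)\big).$$

**Proof.** For the first statement, it suffices to take $L=5$. Let $B_1$ have $k$ points, and let $B_2,\dots,B_k$ be singletons, one between each two consecutive points of $B_1$. Consider four blocks as in Lemma 4(b). Each singleton defines an interval containing a block, and so does $B_1$ unless it meets all four blocks. In that case some singleton lies in the second or third block, and both of its intervals contain a block. So $H$ is $(k,5)$-robust, and Lemma 4(a) applies.

Now let $L\ge7$. Fix $0<c<1$ and let $\psi=c\varphi_L$. Choose a large constant $x_0$, depending only on $L$ and $c$. In particular, we require that $\psi$ be concave with $0<\psi'\le1/6$ on $[x_0/2,\infty)$, and that $3\le\psi(x)\le x/4$ for $x\ge x_0$. For $k$ large in terms of $x_0$, set

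$$M=\lfloor\ln k+c\,\psi(\ln k)\rfloor,\qquad S_i=\frac k4\exp\big(\psi(x_0+i)-\psi(x_0)\big).$$

We will prove that $f(k,L)\ge e^M$. Since $c$ can be arbitrarily close to 1, this gives the theorem.

**Claim 1.** *Let $0<b\le1$, $x=x_0+i(b)$, and $\alpha=\psi'(x-2\psi(x))$. Then $\Psi(b)\le(1+3\alpha)bS(b)$, and*

$$S(u)\ge e^{-\alpha}(u/b)^{-\alpha}S(b)\qquad\text{for }b\le u\le\min\{1,4be^{\psi(x)}\}.$$

**Proof.** Write $i=i(b)$. By concavity, $S_l\le e^\alpha S_{l-1}$ whenever $l-1\ge i-2\psi(x)$. For $u$ in the given range, $i-i(u)\le\ln(u/b)+1\le2\psi(x)$. This proves the second assertion.

For $i<l\le M$, we have $\nu_l\le\alpha e^{\alpha(l-i)}S_i$ and $e^{-l}\le be^{1-(l-i)}$. Therefore

$$\Psi(b)-bS_i=\sum_{l>i}\nu_le^{-l}\le e\alpha\,bS_i\sum_{n\ge1}e^{-5n/6}\le3\alpha\,bS_i.\qquad\square$$

Taking $b=1$ shows that $\Psi(1)\le k/2$, so $\Psi(1)+M+1\le k$. Suppose that $f(k,L)<e^M$, and take the blocks of Lemma 5.

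Let $b_*=\eta\ln k/S_M$. Since $\eta=O(\ln k)$ and $x_0+M\ge\ln k$, we have for large $k$

$$e^{-M}/b_*\ge2\exp\big(\tfrac12(1-c)\psi(\ln k)\big).\tag{9}$$

In particular, $\Psi(b_*)=\eta\ln k$. Put $b=\max\{b_0,b_*\}$, define $x$ and $\alpha$ as in Claim 1, and let

$$W=bS(b),\qquad z_j=\ln(b_j/b).$$

Below, $o(1)$ refers to $x\to\infty$, so these terms are as small as we wish by the choice of $x_0$. Note that $\alpha\sim\psi'(x)$.

By Claim 1, $W\ge\Psi(b)/2\ge\frac12\eta\ln k$. Also, $\alpha\ge\psi'(x_0+M)\ge2/\ln k$ for large $k$. Thus $\eta\le\alpha W$, and (8) shows that

$$\text{the sum of the $d_j$ over both sides is less than }(1+4\alpha)W.\tag{10}$$

On a given side, call $j\ge0$ *inner* if block $j+1$ exists. If $j$ is inner, then (7) and (10) give $S_0b_j\le d_{j+1}\le2W$. Since $S(b)\le S_0e^{\psi(x)}$, we obtain

$$z_j\le\psi(x)+\ln2\qquad\text{for inner }j.\tag{11}$$

Suppose that $j\ge1$ is inner and $z_{j-1}\ge0$. By (11), Claim 1 applies to $u=b_{j-1}+b_j$, and (7) becomes

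$$d_j\ge W\exp\big(z_{j-1}-2\alpha-\alpha\max\{z_{j-1},z_j\}\big).\tag{12}$$

As $d_j\le e^{4\alpha}W$ and $\alpha\le1/6$, this implies $\alpha\max\{z_{j-1},z_j\}\ge z_{j-1}-1$. Consequently,

$$z_j\ge\frac{z_{j-1}-1}{\alpha}\qquad\text{if $j$ is inner and }z_{j-1}\ge2.\tag{13}$$

**Claim 2.** *On one of the sides, some block $j$ with $z_j\ge(1-o(1))\kappa(\alpha)/\alpha$ is followed by at least $r-1$ further blocks.*

**Proof.** There are $L-2$ blocks besides the shortest one. So either one side has at least $r+1$ blocks, or $L$ is even and each side has $r$ blocks.

CASE 1. $b=b_0$ and one side has at least $r+1$ blocks. On that side, $z_0=0$, all $z_j\ge0$, and the indices 1 and 2 are inner. By (12), $d_1\ge(1-2\alpha-\alpha z_1)W$. So (10) gives

$$d_2\le\alpha(6+z_1)W\le6\alpha e^{z_1}W.$$

Comparing with (12) for $j=2$, we get $\alpha\max\{z_1,z_2\}\ge\ln(1/\alpha)-3$. Hence block 1 or block 2 is as required.

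CASE 2. $b=b_0$, $L$ is even, and each side has $r$ blocks. By (10), one side has $d_1\le\frac12(1+4\alpha)W$. Then (12) gives $\alpha z_1\ge\ln2-6\alpha$, so block 1 is as required.

CASE 3. $b=b_*>b_0$. Here $x=x_0+M\sim\ln k$. Take a side with the larger number of blocks. Since $b_0+b_1\ge e^{-M}$, inequality (9) gives

$$z_1\ge\tfrac12(1-c)\psi(\ln k).$$

If $r\ge3$, then $\kappa(\alpha)/\alpha=O(x^{1/r}\ln x)=o(\psi(x))$, and block 1 is as required. If $r=2$, then $L=7$ and the side has at least three blocks. By (13), $z_2\ge(z_1-1)/\alpha\ge\kappa(\alpha)/\alpha$ for large $k$, and block 2 is as required. □

Start from the block of Claim 2 and apply (13) $r-2$ times. We reach an inner index $j$ for which, by (5),

$$z_j\ge(1-o(1))\,\kappa(\alpha)\alpha^{1-r}=(c^{-r}-o(1))\,\psi(x).$$

As $c<1$, this contradicts (11) when $x_0$ is large enough. ∎

Theorems 1 and 2 prove (2). They also show that $f(k,5)=\Theta(k)$, and that $f(k,L)=k^{1+o(1)}$ for every fixed $L\ge5$.

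## 4. EXTENSIONS

Inequalities (4) and (8) hold for all $k$ and $L$ in their stated ranges, so they can also be used when $L$ grows with $k$.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $k$,*

$$f(k,L)\le k^{c_2(1+L/\ln\ln k)}\quad\text{for all }L\ge5,$$

$$f(k,L)\ge k^{c_1(1+L/\ln\ln k)}\quad\text{for }5\le L\le k^{1/3}.$$

*Hence, for $L=L(k)\ge5$, the function $f(k,L)$ is bounded by a polynomial in $k$ if and only if $L=O(\ln\ln k)$.*

**Proof.** For the upper bound, we may increase $L$ by one and assume that it is even. We use the notation of Section 2. Let

$$\gamma=\min\Big\{\frac14,\frac{\ln\ln k}{8r}\Big\},$$

and choose $a_0\in[1,D]$ maximizing $\Phi(a_0)/a_0^\gamma$. Then $\Phi(Ra_0)\le R^\gamma\Phi(a_0)$ for all $R\ge1$. Moreover, $a_0^\gamma\le\Phi(a_0)/\Phi(1)\le kD/\Lambda\le k$.

Define $z_0=0$ and $(1-2\gamma)z_j=z_{j-1}+2$, and put $a_j=a_0e^{z_j}$ and $\Phi_j=\Phi(a_j)$. Then

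$$\frac{a_j}{a_{j-1}}-1\ge6e^{2\gamma z_j}\ge6\Big(\frac{\Phi_j}{\Phi_0}\Big)^2.$$

By concavity,

$$\Phi(a_{j-1}+a_j)-\Phi_j\le a_{j-1}\frac{\Phi_j-\Phi_{j-1}}{a_j-a_{j-1}}\le\frac{\Phi_0^2}6\Big(\frac1{\Phi_{j-1}}-\frac1{\Phi_j}\Big).$$

These terms add up to at most $\Phi_0/6$. So (4) gives $\Lambda\le\Phi_0\le9kr\,a_0e^{z_{r-1}}$. We also have

$$z_{r-1}\le2r(1-2\gamma)^{-r}\le2re^{4\gamma r}\le2r\sqrt{\ln k}.$$

Therefore $\ln\Lambda\le\ln(9kr)+(\ln k)/\gamma+2r\sqrt{\ln k}$, which is $O\big((1+L/\ln\ln k)\ln k\big)$.

For the lower bound, Theorem 2 gives $f(k,L)\ge k$, so we may assume that $L\ge20\ln\ln k$. We now use the notation of Section 3, with

$$\gamma=\frac{10\ln\ln k}L\le\frac12,\qquad K=\frac{\gamma k}4,\qquad M=\Big\lfloor\frac{\ln k}{4\gamma}\Big\rfloor,\qquad S_i=Ke^{(1-\gamma)i}.$$

It suffices to prove that $f(k,L)\ge e^M$. Put $\sigma=e^{-M}$. We have $S(a)\le Ka^{\gamma-1}$ for all $a\in(0,1]$, and hence $\Psi(a)\le Ka^\gamma/\gamma$. In the other direction,

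$$aS(a)\ge Ka^\gamma/e\qquad\text{for }\sigma/2\le a\le1.\tag{14}$$

Since $M\le L\ln k$ and $L\le k^{1/3}$, for large $k$ we have $\Psi(1)+M+1\le k$ and $\eta\le k^{3/4}/8$.

Suppose that $f(k,L)<e^M$, and take the blocks of Lemma 5. Let $b=\max\{b_0,\sigma/2\}$ and $W=Kb^\gamma$. Then $W/\gamma\ge k^{3/4}/8\ge\eta$. By (8), the $d_j$ add up to less than $2W/\gamma$.

Consider a side with at least $(L-2)/2$ blocks, and put

$$z_j=\ln\big(\max\{b_j,\sigma/2\}/b\big).$$

Thus $z_0=0$ and $0\le z_j\le M+1$. Call $j\ge1$ *fast* if $z_j-z_{j-1}\ge1+\gamma z_{j-1}$, and *slow* otherwise.

We first count the slow indices. If $j\ge1$ and $b_j<\sigma/2$, then $b=\sigma/2$ and $d_j\ge\Psi(\sigma)-\Psi(\sigma/2)\ge W/2$. This happens at most $4/\gamma$ times. If $j$ is slow and $b_{j-1}\ge\sigma/2$, then $b_{j-1}+b_j\le4b_{j-1}e^{\gamma z_{j-1}}$. In this case (7) and (14) give

$$d_j\ge\frac{Kb_{j-1}^\gamma}{4e\cdot e^{\gamma z_{j-1}}}=\frac W{4e},$$

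which happens at most $22/\gamma$ times. So there are at most $26/\gamma+1\le27/\gamma$ slow indices.

Next, if $z_j<z_{j-1}$, then integration of (14) gives

$$d_j\ge\Psi(be^{z_{j-1}})-\Psi(be^{z_j})\ge(z_{j-1}-z_j)W/e.$$

Hence the decreases of $z_j$ add up to at most $6/\gamma$, and those of $\ln(1+\gamma z_j)$ add up to at most 6. The latter quantity stays between 0 and $\ln\ln k$. At each fast index it increases by at least $\ln(1+\gamma)\ge\gamma/2$. So there are at most $(12+2\ln\ln k)/\gamma$ fast indices.

Altogether, for large $k$,

$$\frac{L-2}2\le\frac{39+2\ln\ln k}\gamma\le\frac L4,$$

which is false for $L\ge5$. This proves the lower bound. The last statement follows from the two bounds and the monotonicity of $f$ in $L$. ∎

We finally turn to edge failures. Here the usual line graph reduction and an elementary example suffice.

**Theorem 4.** *Let $k\ge2$. Then $g(k,L)\le f(k,L+1)-1$ for all $L\ge2$, and $g(k,L)\ge k$ for $L\ge5$. In particular, $g(k,L)=k^{1+o(1)}$ for every fixed $L\ge5$.*

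**Proof.** Suppose that $G$ keeps an $L$-$st$-path after the deletion of any $k-1$ edges. To its line graph, add a node $s'$ adjacent to the edges at $s$, and a node $t'$ adjacent to the edges at $t$. The resulting graph is $(k,L+1)$-robust. The internal nodes of an $s't'$-path form a connected set of edges of $G$ that contains an $st$-path. This gives the upper bound.

For the lower bound, take a path $(u_0,u_1,\dots,u_k)$ with $u_0=s$ and $u_k=t$. For $i=1,\dots,k-1$, add a node $v_i$ adjacent to $s$, $t$, and $u_i$.

Delete at most $k-1$ edges, and suppose that no path $(s,v_i,t)$ survives. Then exactly one of $sv_i$ and $v_it$ is deleted for each $i$, and no other edge is deleted. If $v_1t$ survives, so does $(s,u_1,v_1,t)$. If $sv_{k-1}$ survives, so does $(s,v_{k-1},u_{k-1},t)$. Otherwise, $sv_i$ and $v_{i+1}t$ both survive for some $i$, and so does $(s,v_i,u_i,u_{i+1},v_{i+1},t)$. Thus a 5-$st$-path always remains.

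On the other hand, $k$ edge-disjoint $st$-paths must use all the edges at $s$ and at $t$. Each $v_i$ has degree 3, so it lies on only one of the paths, which must be $(s,v_i,t)$. The remaining path is $(u_0,\dots,u_k)$, of length $k$. ∎

## 5. CONCLUDING REMARKS

We have shown that, for every fixed $L\ge5$, the hop limit guaranteed by the cut and $L$-path-cut inequalities for $k$ disjoint paths is $k^{1+o(1)}$. In the node case, the factor beyond $k$ is bounded for $L=5$ and unbounded for $L\ge7$, where its form depends on the parity of $L$.

The upper bounds are constructive, since the paths come from a single minimum cost flow computation. They also apply to designs with several pairs of nonadjacent terminals. An optimal integer solution of system (1), written for each pair, costs no more than an optimal design with $k$ node-disjoint $L$-hop paths per pair. For fixed $L$, Theorem 1 shows that it gives each pair $k$ node-disjoint paths of average length $k^{o(1)}$. By Theorem 2, however, one of these paths may have to be longer than $k$ as soon as $L\ge5$.

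Three questions remain open. First, for $L=6$ our bounds are

$$k+2\le f(k,6)\le k\exp\big((1+o(1))\sqrt{2\ln2\cdot\ln k}\big).$$

Case 3 in the proof of Theorem 2 does not cover this value, and $f(k,6)$ may well be linear. Second, we do not know whether $g(k,L)/k$ is unbounded for some fixed $L$. Third, in the edge case with $L=4$ studied in [9], Theorems 1 and 4 give $g(k,4)\le8k+4$, but we have no matching lower bound.
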